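\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bX}{{\bf X}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cF}{{\cal F}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pen}{\operatorname{pen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent Proof:}{\hfill$\Box$\medskip}

\title{A Finite-Sample Akaike Penalty for\\ Log-Linear and Hidden-Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akaike's criterion charges a model a price that does not grow with the sample
size $l$. We prove that a price of this kind is valid for every model on a
finite set, at every sample size and for every true distribution. Let $h$ be
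the first $j\geq1$ for which the $j$-fold products of the distributions in the
model span a space of dimension at most $2^j$. From $l$ independent
observations we construct an estimator whose expected logarithmic loss exceeds
the best in the model by at most $(24h+12)/(l+1)$. It may lie outside the
model, and we make no claim about its running time. No regularity and no lower
bound on probabilities is needed. A log-linear model with $s$ factors and $d$
table entries has $h\leq3d\ln(4s+1)$, even if some variables are hidden. A
penalty linear in $h$ also gives a likelihood selection criterion with a
Hellinger risk bound free of $\ln l$. We characterize, within a factor of six,
all penalties that are valid in the leave-one-out sense. For $k$-factor models
on $n$ variables with $m$ levels, with $k\geq2$ fixed and
$l\geq d={n\choose k}m^k$, the minimax excess risk has order $d\ln n/l$,
whether or not the model is true.
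\end{abstract}

{\bf Key words:} AIC, cross-validation, growth function, Hilbert function,
latent class model, misspecification, structural risk minimization

\section{INTRODUCTION}

Imagine a scientist who has recorded $n$ discrete features on $l$ subjects.
The table of counts is mostly empty, so she fits a model: one with pairwise
interactions, say, or one with a few unobserved causes. She does not believe
that it is exactly true. She wants to know how well she can predict the next
subject, and how much of the fit on the present data she has to discount.

Akaike (1973) answered that the discount is the number of free parameters
divided by $l$. His argument holds in the limit of large samples, at a regular
interior point of a correct model. Sparse tables are close to the boundary,
and models with hidden variables have singular points where even the
asymptotics change (Drton 2009, Watanabe 2009). Herrmann and Janzing (2003)
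therefore asked for a statement that is reliable at a given sample size. They
applied the theory of Vapnik and Chervonenkis (1971) to $k$-factor log-linear
models. For a model with $d$ table entries whose probabilities all exceed some
$\lambda>0$, their discount is roughly $\ln(1/\lambda)\sqrt{d/l}$.

In this article we obtain Akaike's order $1/l$ with the generality of
learning theory. For every model on a finite set we define a growth function
and a dimension $h$. We prove that an excess risk of order $h/l$ can be
attained for every true distribution, by an estimator that is allowed to leave
the model. For a log-linear model without hidden variables the dimension has a
simple meaning. It is the first $j$ for which $j$ observations can produce at
most $2^j$ different collections of marginal tables.

Let us relate this to minimum description length (Barron and Cover 1991,
Rissanen 1996). A universal code, such as that of Shtarkov (1987), can be
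averaged into an estimator whose excess risk is at most the regret of the code
per observation (Barron 1987). But the regret of a regular model with $d$
parameters grows like $(d/2)\ln l$, so this argument cannot give a penalty
independent of $l$. Mourtada and Ga\"iffas (2022) avoid the logarithm under
misspecification for particular models, among them the multinomial and the
Gaussian linear model. Bilodeau, Foster and Roy (2023) treat general
well-specified classes and raise the question of misspecification. For other
losses, VC theory gives the optimal total variation rate for Ising models
(Devroye, Mehrabian and Reddad 2020), and Hellinger bounds with a logarithmic
factor that is necessary for some VC classes (Baraud and Birg\'e 2018). We know
of no earlier bound on the logarithmic loss of order $1/l$, explicit and
uniform over all true distributions, for general non-decomposable or
hidden-variable models.

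The proof has two parts. First we bound a localized form of Shtarkov's sum.
Near the true distribution the likelihood ratio is close to a polynomial whose
degree does not depend on $l$, and such a polynomial is controlled by its
values at few points. Then we show that this localized sum plays the same role
for prediction as Kraft's sum does for coding.

Section \ref{sec:models} fixes the risk functional and the models. Section
\ref{sec:dim} introduces the dimension. Section \ref{sec:risk} proves the
central inequality and derives a selection criterion. In Section
\ref{sec:pred} we characterize the valid penalties and bound the risk. Section
\ref{sec:lower} shows that the bound has the right order for $k$-factor models.

\section{LOG-LINEAR MODELS AND THEIR RISK}
\label{sec:models}

\subsection{The Risk Functional}

Throughout, $\Omega$ is a finite set and a {\it model} $\cM$ is a nonempty set
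of probability distributions on $\Omega$. Unless stated otherwise, the data
$\bX^1,\dots,\bX^l$ are drawn independently from an arbitrary distribution $P$.
The risk and the empirical risk of a distribution $Q$ are
\[
R(Q):=-\sum_{\bx\in\Omega}P(\bx)\ln Q(\bx)\,,\qquad
R_{emp}(Q):=-\frac1l\sum_{i=1}^l\ln Q(\bX^i)\,.
\]
Both may be infinite. We write $D(P\|Q)=R(Q)-R(P)$ for the Kullback-Leibler
distance and
\[
H^2(P,Q):=\sum_{\bx}\big(\sqrt{P(\bx)}-\sqrt{Q(\bx)}\big)^2
\]
for the squared Hellinger distance. For a sequence $T=(\bx^1,\dots,\bx^j)$ we
put $Q^{\otimes j}(T):=\prod_iQ(\bx^i)$. An {\it estimator} maps the data to a
distribution on $\Omega$, not necessarily in $\cM$.

\subsection{Penalties and AIC}

Akaike's criterion is asymptotically equivalent to cross-validation (Stone
1977). We turn this relation into a requirement for every data set.

\begin{definition}
A function $\pi:\cM\to[0,\infty)$ is an {\rm Akaike penalty} if for every
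$l\geq0$ there is an estimator $\hat P$, symmetric in its $l$ observations,
such that
\begin{equation}
\label{eq:loo}
-\sum_{i=1}^{l+1}\ln\hat P(\bx^i\mid T_{-i})\leq
-\sum_{i=1}^{l+1}\ln Q(\bx^i)+\pi(Q)
\end{equation}
for all $T=(\bx^1,\dots,\bx^{l+1})$ and all $Q\in\cM$. Here $T_{-i}$ is $T$
without its $i$-th element.
\end{definition}

Leave-one-out comparisons of this kind were studied by Forster and Warmuth
(2002) and by Fogel and Feder (2019). Taking expectations in (\ref{eq:loo})
gives, for every $P$,
\begin{equation}
\label{eq:oracle}
\E R(\hat P)\leq\inf_{Q\in\cM}\Big\{R(Q)+\frac{\pi(Q)}{l+1}\Big\}\,.
\end{equation}
For the model of all distributions, Laplace's rule of adding one to each count
satisfies (\ref{eq:loo}) with $\pi=|\Omega|-1$, the number of free parameters.
We ask what replaces this number in other models.

\subsection{Observed and Hidden Variables}

Let $\Omega=\Omega_1\times\dots\times\Omega_n$. Call a function {\it $k$-local}
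if it is a sum of functions of at most $k$ variables each. The $k$-factor model
$\cP^k$ consists of the positive distributions with $k$-local logarithm.

Summing out a variable can create interactions of high order among its
neighbors. We therefore allow hidden discrete variables $\by$ and consider
\begin{equation}
\label{eq:factor}
Q(\bx)=\frac1Z\sum_{\by}w(\bx,\by)\prod_{c=1}^s q_c\big((\bx,\by)_c\big)\,.
\end{equation}
Each factor $q_c$ is a free nonnegative table indexed by a prescribed set of
variables, and $Z>0$ normalizes. The fixed weight $w\geq0$ can describe
offsets and structural zeros. We denote the total number of entries of the $s$
tables by $d$. If each variable has $m$ levels, $\cP^k$ has this form with
\[
s={n\choose k}\,,\qquad d=d_k:={n\choose k}m^k\,.
\]
The number $d_k$ is the bound on the VC dimension used by Herrmann and Janzing
(2003). Latent class models and Boltzmann machines with hidden units are
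further examples.

\section{LEARNING WITH THE LOGARITHMIC LOSS}

\subsection{A Dimension for Statistical Models}
\label{sec:dim}

VC theory counts the patterns that a class of sets produces on $j$ points. We
count linearly independent likelihood functions of $j$ observations.

\begin{definition}
Let $V_j$ be the linear span of the functions $Q\mapsto Q^{\otimes j}(T)$ on
$\cM$, where $T\in\Omega^j$. The {\rm growth function} and the {\rm growth
dimension} of $\cM$ are
\[
G(j):=\dim V_j\,,\qquad h(\cM):=\min\{j\geq1:\ G(j)\leq2^j\}\,.
\]
\end{definition}

Since row rank equals column rank, $G(j)$ is also the dimension of the span of
$\{Q^{\otimes j}:Q\in\cM\}$. It grows at most polynomially, so $h(\cM)$ is
finite. It does not change if we pass to the closure of $\cM$. Because
$\sum_\bx Q(\bx)=1$, the space $V_j$ contains all polynomials of degree {\it at
most} $j$ in the numbers $Q(\bx)$. In particular $G$ is nondecreasing.

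\medskip
\noindent{\it Remark:} Suppose $Q(\bx)\propto w(\bx)\exp\langle\theta,
\varphi(\bx)\rangle$ with $w>0$ and $\theta$ unrestricted. Distinct
exponentials are linearly independent. Hence $G(j)$ is the number of values of
the sufficient statistic $\varphi(\bx^1)+\dots+\varphi(\bx^j)$.

\medskip
As in VC theory, once the growth function has dropped to $2^j$ it is bounded by
a polynomial of degree $j$. Here this follows from a theorem of Macaulay (1927);
see Bruns and Herzog (1998, Theorem 4.2.10). We need the following case of it.
{\it Let $G$ be the Hilbert function of a polynomial ring modulo a homogeneous
ideal. If $G(j)\leq{j+h\choose j}$ for integers $j\geq1$ and $h\geq0$, then
$G(j+1)\leq{j+1+h\choose j+1}$.} For other links between Hilbert functions and
VC theory see Moran and Rashtchian (2016). We also use the binomial estimate
\begin{equation}
\label{eq:binom}
{a+b\choose b}\leq(1+1/c)^a(1+c)^b\qquad(c>0)\,,
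\end{equation}
which says that a binomial probability is at most one.

\begin{lemma}
\label{lem:growth}
With $h=h(\cM)$ we have $G(j)\leq\exp(6h+j/400)$ for all $j\geq0$.
\end{lemma}

\begin{proof}
The function $G$ is the Hilbert function belonging to the ideal generated by
the homogeneous polynomials that vanish on $\cM$. Since
$G(h)\leq2^h\leq{2h\choose h}$, Macaulay's theorem gives
$G(j)\leq{j+h\choose h}$ for $j\geq h$. Apply (\ref{eq:binom}) with $c=400$ and
note that $401<e^6$. For $j<h$ we have $G(j)\leq G(h)\leq2^h$.
\end{proof}

Next we bound the dimension of the models of Section \ref{sec:models}.

\begin{lemma}
\label{lem:poly}
Let $f_\bx$, $\bx\in\Omega$, be polynomials of degree at most $s\geq1$ in
$d\geq1$ real variables. Suppose each $Q\in\cM$ has the form
$Q(\bx)=f_\bx(\theta)/Z(\theta)$ for some $\theta\in\R^d$, where
$Z=\sum_\bx f_\bx$. Then
\[
h(\cM)\leq3d\ln(4s+1)\,.
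\]
In particular this holds for the models (\ref{eq:factor}).
\end{lemma}

\begin{proof}
As a function of $\theta$, each element of $V_j$ is $Z^{-j}$ times a polynomial
of degree at most $sj$. By (\ref{eq:binom}) with $c=4s$,
\[
G(j)\leq{sj+d\choose d}\leq e^{j/4}(4s+1)^d\,.
\]
Put $y=d\ln(4s+1)\geq\ln5$. The right side is at most $2^j$ for
$j=\lceil2.26\,y\rceil$, and this integer is at most $3y$.
\end{proof}

\subsection{Likelihood Estimation and Model Selection}
\label{sec:risk}

We need a classical interpolation fact, associated with the names of Fekete and
Auerbach.

\begin{lemma}
\label{lem:interp}
Let $V$ be a space of continuous functions on a compact set $K$ with
$\dim V=g<\infty$. There are points $Q_1,\dots,Q_g\in K$ such that
$\sup_K|f|\leq\sum_a|f(Q_a)|$ for all $f\in V$.
\end{lemma}

\begin{proof}
Take a basis $f_1,\dots,f_g$ and points that maximize $|\det(f_b(Q_a))|$. The
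maximum is positive. By Cramer's rule $f(Q)=\sum_ac_a(Q)f(Q_a)$ for all
$f\in V$, where $c_a(Q)$ is the determinant with $Q_a$ replaced by $Q$, divided
by the maximal one. Thus $|c_a(Q)|\leq1$.
\end{proof}

Applied to $V_l$, the lemma bounds Shtarkov's sum
$\sum_T\sup_QQ^{\otimes l}(T)$ by $G(l)$. This leads to the familiar order
$h\ln(l/h)$ for large $l$. Our central result removes the dependence on $l$.

\begin{theorem}
\label{theo:main}
For every model $\cM$ with $h=h(\cM)$, every distribution $P$ on $\Omega$ and
every $l\geq1$,
\begin{equation}
\label{eq:main}
\sum_{T\in\Omega^l}P^{\otimes l}(T)^{1/4}\,
\sup_{Q\in\cM}\Big\{Q^{\otimes l}(T)^{3/4}\,e^{lH^2(P,Q)/20}\Big\}
\leq e^{6h+3}\,.
\end{equation}
\end{theorem}

\begin{proof}
We may replace $\cM$ by its closure. The left side is continuous in $P$, so we
may also assume $P>0$. It then equals $\E\sup_QL(Q)^{3/4}e^{lH^2(P,Q)/20}$,
where
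\[
L(Q):=\prod_{i=1}^l\big(1+u_Q(\bX^i)\big)\,,\qquad u_Q:=Q/P-1\,.
\]
Cover $\cM$ by the compact shells
\[
K_r:=\{Q\in\cM:\ r-1\leq lH^2(P,Q)\leq r\}\,,\qquad r=1,2,\dots,
\]
and fix a nonempty shell.

{\it Step 1: terms of high degree are small.} Define $e_j(Q)$ by
\[
\prod_{i=1}^l\big(1+z\,u_Q(\bX^i)\big)=\sum_{j\geq0}z^je_j(Q)\,.
\]
Then $L=\sum_je_j$ is the Hoeffding decomposition of the likelihood ratio. For
each value of the data, $e_j$ is a polynomial of degree at most $j$ in $Q$, so
$e_j\in V_j$. For complex $z$ with $|z|=2$ and real $u\geq-1$ we have
\[
|1+zu|\leq1+u\operatorname{Re}z+\min\{2u^2,4|u|\}\,.
\]
The first bound follows from $|\zeta|\leq(1+|\zeta|^2)/2$ and the second from
the triangle inequality. Put $v=\sqrt{1+u}-1$, so that $u=v(2+v)$. If $v\leq1$
then $2u^2\leq18v^2$, and if $v>1$ then $4|u|\leq12v^2$. For $u=u_Q(\bX^1)$ we
have $\E u=0$ and $\E v^2=H^2(P,Q)$. Hence
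\[
\E|1+z\,u_Q(\bX^1)|\leq1+18H^2(P,Q)\,.
\]
Cauchy's formula on the circle $|z|=2$ and independence now give
\begin{equation}
\label{eq:coef}
\E|e_j(Q)|\leq2^{-j}e^{18r}\qquad(Q\in K_r)\,.
\end{equation}
Apply Lemma \ref{lem:interp} to the restriction of $V_j$ to $K_r$. It gives at
most $G(j)$ points, which do not depend on the data. Therefore
\begin{equation}
\label{eq:coefsup}
\E\sup_{K_r}|e_j|\leq G(j)\,2^{-j}e^{18r}\,.
\end{equation}

{\it Step 2: terms of low degree are interpolated.} Let $J=40r$ and split
$L=L_0+L_1$ with $L_0=\sum_{j\leq J}e_j\in V_J$. Let $Q_1,\dots,Q_g\in K_r$,
$g\leq G(J)$, be the points of Lemma \ref{lem:interp} for the restriction of
$V_J$. Since $|L_0|\leq L+|L_1|$, we obtain
\[
\sup_{K_r}L\leq\sum_aL(Q_a)+Y\,,\qquad
Y:=\sum_a|L_1(Q_a)|+\sup_{K_r}|L_1|\,.
\]
By (\ref{eq:coef}), (\ref{eq:coefsup}), the monotonicity of $G$ and Lemma
\ref{lem:growth},
\[
\E Y\leq2e^{18r}\sum_{j>40r}G(j)2^{-j}
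\leq3\,e^{6h}\,e^{(18+0.1-40\ln2)r}\leq e^{6h-8r}\,.
\]

{\it Step 3: summation.} For a fixed $Q$ the Cauchy-Schwarz inequality gives
\[
\sum_\bx P(\bx)^{1/4}Q(\bx)^{3/4}\leq
\Big(\sum_\bx\sqrt{P(\bx)Q(\bx)}\Big)^{1/2}\leq e^{-H^2(P,Q)/4}\,.
\]
Thus $\E L(Q_a)^{3/4}\leq e^{-(r-1)/4}$. The power $3/4$ is subadditive and
concave, and $g\leq e^{6h+r/10}$. Hence
\[
\E\sup_{K_r}L^{3/4}\leq g\,e^{-(r-1)/4}+(\E Y)^{3/4}
\leq e^{6h}\big(e^{1/4-3r/20}+e^{-6r}\big)\,.
\]
Multiply by $e^{r/20}$ and sum over $r\geq1$. The result is less than
$13\,e^{6h}\leq e^{6h+3}$.
\end{proof}

\noindent{\it Remark:} By Markov's inequality, with probability at least
$1-\eta$,
\[
\sup_{Q\in\cM}\ \sum_{i=1}^l\ln\frac{Q(\bX^i)}{P(\bX^i)}
\leq8h+4+\frac43\ln\frac1\eta\,.
\]
This gives likelihood ratio tests that are valid at every sample size,
including at boundary points and singular points. Finite-sample bounds of this
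type were obtained for the multinomial model by Agrawal (2020) and for logistic
regression by Chardon, Pathak and Zhivotovskiy (2026).

\medskip
Now let $\cM_1,\cM_2,\dots$ be a finite or countable list of models on
$\Omega$. Choose weights $\nu_i>0$ with $\sum_i\nu_i\leq1$ independently of the
data, and put
\begin{equation}
\label{eq:pen}
\pen(i):=8\,h(\cM_i)+4+\frac43\ln\frac1{\nu_i}\,.
\end{equation}
Here and below $h(\cM_i)$ may be replaced by any upper bound, such as that of
Lemma \ref{lem:poly}. The argument of Barron and Cover (1991) turns Theorem
\ref{theo:main} into a selection criterion.

\begin{corollary}
\label{cor:select}
Let the index $\hat\imath$ and $\hat Q\in\cM_{\hat\imath}$ minimize
$R_{emp}(Q)+\pen(i)/l$ over $i$ and $Q\in\cM_i$, up to an error $1/l$. Then for
every $P$
\[
\E H^2(P,\hat Q)\leq15\,\inf_i\,\inf_{Q\in\cM_i}
\Big\{D(P\|Q)+\frac{\pen(i)+1}l\Big\}\,.
\]
\end{corollary}

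\begin{proof}
Let $L(Q)$ again denote the likelihood ratio of $Q$ to $P$. Summing Theorem
\ref{theo:main} over the models gives
\[
\E\exp\Big(\frac34\big(\ln L(\hat Q)-\pen(\hat\imath)\big)
+\frac l{20}H^2(P,\hat Q)\Big)\leq\sum_i\nu_i\leq1\,.
\]
For fixed $i$ and $Q\in\cM_i$ we have
$\ln L(\hat Q)-\pen(\hat\imath)\geq\ln L(Q)-\pen(i)-1$. Insert this, apply
Jensen's inequality and use $\E\ln L(Q)=-lD(P\|Q)$.
\end{proof}

Within each model this is ordinary maximum likelihood. For a $k$-factor model
it is an unconstrained convex problem in the logarithms of the factors.

\subsection{Estimating the Distribution from Empirical Data}
\label{sec:pred}

Corollary \ref{cor:select} does not bound $R$ itself, since maximum likelihood
may give an unseen cell an arbitrarily small probability. We need a different
estimator. For a penalty $\pi:\cM\to[0,\infty)$ and $T\in\Omega^j$ put
\[
S_\pi(T):=\sup_{Q\in\cM}e^{-\pi(Q)}Q^{\otimes j}(T)\,.
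\]
A code with regret at most $\pi$ on sequences of length $j$ exists exactly when
Kraft's inequality $\sum_TS_\pi(T)\leq1$ holds. Prediction requires less.

\begin{definition}
The penalty $\pi$ satisfies the {\rm local Kraft inequality} if
\begin{equation}
\label{eq:kraft}
\sum_{T\in\Omega^j}P^{\otimes j}(T)^{1/4}S_\pi(T)^{3/4}\leq1
\end{equation}
for all $j\geq1$ and all distributions $P$ on $\Omega$.
\end{definition}

\begin{theorem}
\label{theo:kraft}
Let $\cM$ be any model and $\pi:\cM\to[0,\infty)$.
\begin{enumerate}
\item[(a)] If $\pi$ satisfies the local Kraft inequality, then $3\pi$ is an
Akaike penalty.
\item[(b)] If $\pi$ is an Akaike penalty, then $2\pi$ satisfies the local Kraft
inequality.
\end{enumerate}
\end{theorem}

\noindent{\it Remark:} Localization by fractional powers of the likelihood
appears in Zhang (2006), and generalized Shtarkov sums in Gr\"unwald and Mehta
(2019). In (a) we repeat the averaging of Barron (1987) on blocks of doubling
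length, each time localizing at the previous estimate. Hazan and Kale (2014)
use such blocks to remove a logarithm in strongly convex optimization.

\medskip
\begin{proof}
(a) We define estimators $A_l$ on ordered samples recursively. Let $A_0$ be
$S_\pi$ on $\Omega$, normalized to a distribution. Inequality (\ref{eq:kraft})
with $j=1$ and $P=A_0$ says $\sum_\bx S_\pi(\bx)\leq1$. Hence $A_0\geq S_\pi$.

For $l\geq1$ put $a=\lfloor l/2\rfloor$ and $j=l+1-a$. Let $P'$ be the output of
$A_a$ on the first $a$ observations. By (\ref{eq:kraft}) we can choose a
distribution $W$ on $\Omega^j$, depending only on $P'$ and $j$, with
\begin{equation}
\label{eq:W}
W(T)\geq P'^{\otimes j}(T)^{1/4}S_\pi(T)^{3/4}\qquad(T\in\Omega^j)\,.
\end{equation}
Let $W_i$ be the conditional distribution under $W$ of the $i$-th element given
the preceding ones, defined arbitrarily after events of probability zero. Put
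\[
A_l(\,\cdot\mid\bx^1,\dots,\bx^l):=\frac1j\sum_{i=1}^j
W_i(\,\cdot\mid\bx^{a+1},\dots,\bx^{a+i-1})\,.
\]
Fix $Q\in\cM$. We claim that for every exchangeable sequence
$\bX^1,\dots,\bX^{l+1}$ with values in the support of $Q$,
\begin{equation}
\label{eq:eps}
\varepsilon_l:=\E\ln\frac{Q(\bX^{l+1})}{A_l(\bX^{l+1}\mid\bX^1,\dots,\bX^l)}
\leq\frac{3\pi(Q)}{l+1}\,.
\end{equation}
For $l=0$ this follows from $A_0\geq e^{-\pi(Q)}Q$. For $l\geq1$ apply Jensen's
inequality to the average defining $A_l$. By exchangeability we may replace
$\bX^{l+1}$ by $\bX^{a+i}$ in the $i$-th term. The conditional probabilities
then multiply to $W(T)$ with $T=(\bX^{a+1},\dots,\bX^{l+1})$. By (\ref{eq:W}),
\[
\varepsilon_l\leq\frac1j\,\E\ln\frac{Q^{\otimes j}(T)}{W(T)}
\leq\frac1{4j}\sum_{i=1}^j\E\ln\frac{Q(\bX^{a+i})}{P'(\bX^{a+i})}
+\frac{3\pi(Q)}{4j}=\frac{\varepsilon_a}4+\frac{3\pi(Q)}{4j}\,.
\]
Both $a+1$ and $j$ are at least $(l+1)/2$, so (\ref{eq:eps}) follows by
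induction.

Let $\hat P$ be the average of $A_l$ over all orderings of its arguments. Apply
(\ref{eq:eps}) to a uniformly random permutation of a fixed data set of size
$l+1$. Jensen's inequality gives (\ref{eq:loo}) with penalty $3\pi$. If the data
are not in the support of $Q$, then (\ref{eq:loo}) is trivial.

(b) Fix $P$ and $j$. Choose any $Q_T\in\cM$ for each $T\in\Omega^j$, in a way
that ignores the order of $T$. It suffices to prove, for each such choice, that
\[
Z:=\sum_TP^{\otimes j}(T)^{1/4}
\big(e^{-2\pi(Q_T)}Q_T^{\otimes j}(T)\big)^{3/4}\leq1\,.
\]
Assume $Z>0$ and draw $T=(\bX^1,\dots,\bX^j)$ with probability proportional to
the summand. This sequence is exchangeable. Put
\[
p:=\E\,\pi(Q_T)\,,\qquad b:=-\E\ln Q_T(\bX^1)\,.
\]
Write the conditional entropy of $\bX^i$ given $\bX^1,\dots,\bX^{i-1}$ as
$b+\delta_i$. Conditioning does not increase entropy, so $\delta_i\leq\delta_1$.
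Apply (\ref{eq:loo}) to the first $i$ elements of $T$ with $Q=Q_T$ and take
expectations. No estimator has expected loss below the conditional entropy,
hence $i(b+\delta_i)\leq ib+p$. Thus $\delta_i\leq\min\{\delta_1,p/i\}$.

Now $\ln Z$ is the entropy of $T$ plus the expected logarithm of the summand.
Since $-\E\ln P(\bX^i)\geq b+\delta_1$, we get
\[
\ln Z\leq\sum_{i=1}^j(b+\delta_i)-\frac j4(b+\delta_1)-\frac{3j}4b-\frac32p
=\sum_{i=1}^j\Big(\delta_i-\frac{\delta_1}4\Big)-\frac32p\,.
\]
If $\delta_1\leq0$, no term of the last sum is positive. Otherwise the sum is at
most
\[
\int_0^{4p/\delta_1}\Big(\min\Big\{\delta_1,\frac py\Big\}
-\frac{\delta_1}4\Big)dy=p\ln4\leq\frac32p\,.
\]
In both cases $Z\leq1$.
\end{proof}

Theorems \ref{theo:main} and \ref{theo:kraft} together give structural risk
minimization with Akaike's order.

\begin{theorem}
\label{theo:risk}
Let $\cM_1,\cM_2,\dots$ be models on the finite set $\Omega$, with the penalties
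(\ref{eq:pen}), and let $l\geq1$. There are estimators $\hat P$ and $\tilde P$
with the following properties for every distribution $P$.
\begin{enumerate}
\item[(a)] We have
\[
\E R(\hat P)\leq\inf_i\Big\{\inf_{Q\in\cM_i}R(Q)+\frac{3\pen(i)}{l+1}\Big\}\,.
\]
For a single model the constant $24\,h(\cM)+12$ is an Akaike penalty.
\item[(b)] For each $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
R(\tilde P)\leq\inf_i\Big\{\inf_{Q\in\cM_i}R_{emp}(Q)+\frac{6\pen(i)+1}l\Big\}
+B\sqrt{\frac{\ln(1/\eta)}l}\,,
\]
where $B=\ln\big((l+1)|\Omega|\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On the union of the models put $\pi(Q)=\inf\{\pen(i):Q\in\cM_i\}$. Then
\[
S_\pi(T)^{3/4}\leq\sum_i\nu_i\,e^{-6h(\cM_i)-3}
\sup_{Q\in\cM_i}Q^{\otimes j}(T)^{3/4}\,.
\]
By Theorem \ref{theo:main}, $\pi$ satisfies the local Kraft inequality. Apply
Theorem \ref{theo:kraft}(a) and (\ref{eq:oracle}).

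(b) We average hold-out estimates, as in Blum, Kalai and Langford (1999). Let
$a=\lfloor l/2\rfloor$ and let $U$ be the uniform distribution. For each set $I$
of $a$ indices let $\hat P_I$ be the estimator of part (a) computed from these
observations. Put $P_I=(l\hat P_I+U)/(l+1)$, and let $\tilde P$ be the average of
the $P_I$. Let $C_I$ be the mean of $-\ln P_I(\bX^t)$ over $t\notin I$.

The losses of $P_I$ lie in $[0,B]$, and $l-a\geq l/2$. Hoeffding's lemma,
conditionally on the observations in $I$, gives
\[
\E\exp\big(z(R(P_I)-C_I)\big)\leq\exp\big(z^2B^2/(4l)\big)\qquad(z>0)\,.
\]
By convexity the same bound holds for the average of $R(P_I)-C_I$ over $I$. By
Chernoff's bound and the convexity of $R$, with probability at least $1-\eta$
the risk $R(\tilde P)$ exceeds the average of the $C_I$ by at most
$B\sqrt{\ln(1/\eta)/l}$.

It remains to bound this average. We have $-\ln P_I\leq-\ln\hat P_I+1/l$.
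Average (\ref{eq:loo}) over all subsets of the data of size $a+1$. This shows
that, for every $Q$ in the union, the average of the $C_I$ is at most
$R_{emp}(Q)+3\pi(Q)/(a+1)+1/l$. Finally $a+1\geq l/2$.
\end{proof}

Part (b) is a guaranteed risk of the kind sought by Herrmann and Janzing (2003),
for an averaged estimator. The floor $\lambda$ has disappeared, and the term of
order $1/\sqrt l$ no longer depends on the models.

By Lemma \ref{lem:poly}, every model (\ref{eq:factor}) can be learned with
expected excess risk at most
\begin{equation}
\label{eq:explicit}
\frac{72\,d\ln(4s+1)+12}{l+1}\,.
\end{equation}
For a fixed number of factors this is $O(d/l)$, whatever the numbers of levels,
the structural zeros and the hidden variables. For example, $m\times m$ tables
with $K$ latent classes have $s=2$ and $d=2Km$. They can be learned with excess
risk $O(Km/l)$.

\subsection{The Price of a $k$-Factor Model}
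\label{sec:lower}

We recall the lower bound for the model of all distributions on $N\geq2$ cells.
For $l\geq N$ its minimax $\ell_1$ risk is at least a constant times
$\sqrt{N/l}$; see Han, Jiao and Weissman (2015). By Pinsker's inequality,
\begin{equation}
\label{eq:multi}
\inf_{\hat P}\sup_P\E D(P\|\hat P)\geq cN/l\qquad(l\geq N)
\end{equation}
with a universal $c>0$. The latent class model above contains all tables with
$K$ nonzero rows. So the rate $Km/l$ is optimal for $2\leq K\leq m$ and
$l\geq Km$.

When the number of factors grows, (\ref{eq:explicit}) exceeds the parameter count
by a factor of order $\ln s$. For $k$-factor models no estimator can avoid this
factor.

\begin{theorem}
\label{theo:lower}
For each $k\geq2$ there are constants $c_k,C_k>0$ with the following property.
Consider $n\geq k$ variables with $m\geq2$ levels each, and let $l\geq d_k$. Then
\begin{align*}
c_k\frac{d_k\ln n}l&\leq\inf_{\hat P}\sup_{P\in\cP^k}\E D(P\|\hat P)\\
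&\leq\inf_{\hat P}\sup_P\Big\{\E R(\hat P)-\inf_{Q\in\cP^k}R(Q)\Big\}
\leq C_k\frac{d_k\ln n}l\,,
\end{align*}
where the last supremum runs over all distributions on $\Omega$.
\end{theorem}

\noindent{\it Remark:} We store about $\ln n$ bits in each parameter, using the
alternating sums of the coin-weighing construction of Lindstr\"om (1965). The
risk is then caused by cells that have not been observed, as for sparse
distributions in Mourtada (2025).

\medskip
\begin{proof}
The middle inequality is clear, and the last one follows from
(\ref{eq:explicit}). If $n<64(k+2)^2$, the first follows from (\ref{eq:multi})
applied to the marginal of $k$ variables. So assume $n\geq64(k+2)^2$. Let $w$ be
the largest integer for which $N:=8^w$ satisfies $(k+2)N\leq n$. Then
$N\geq n/(8(k+2))\geq\sqrt n$.

{\it Step 1: patterns.} Take disjoint sets $A$ and $B$ with $|A|=2w$ and $|B|=w$.
Let
\[
\cI:=\{I\subseteq A\cup B:\ |I\cap A|\geq w,\ I\cap B\neq\emptyset\}\,.
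\]
Then $N/4\leq|\cI|\leq N$. For $W\subseteq A$ with $|W|\geq w$ and
$t\in\{1,\dots,2^w\}$, fix a family $\cF(W,t)$ of exactly $t$ subsets of $W$.
For $I\in\cI$ and $W=I\cap A$ define a binary vector $v^{I,t}$, indexed by the
subsets $z\subseteq A\cup B$, by
\[
v^{I,t}_z=1\quad\Longleftrightarrow\quad|z\cap I|\text{ is even and }
z\cap W\in\cF(W,t)\,.
\]
Consider the linear forms
$\ell_I(v):=2^{1-|I\cap B|}\sum_{z\subseteq I}(-1)^{|z|}v_z$. We have
\begin{equation}
\label{eq:tri}
\ell_I(v^{I,t})=t\,,\qquad\ell_{I'}(v^{I,t})=0\quad\text{if }
I'\not\subseteq I\,.
\end{equation}
Indeed, each member of $\cF(W,t)$ extends to $2^{|I\cap B|-1}$ even subsets of
$I$ by adding elements of $B$. For the second identity, adding or removing an
element of $I'\setminus I$ changes the sign and leaves $v^{I,t}_z$ unchanged.

{\it Step 2: cells.} Denote the levels by $0,\dots,m-1$. Among the $n$ variables
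choose $k-1$ {\it address groups} of $N$ variables each. Choose three more groups
$(\xi_I)$, $(y_{W,t})$ and $(u_z)$, each of size at most $N$. An {\it address}
$\sigma$ names one variable and one nonzero level in each address group. A
{\it block} is a triple $\beta=(\sigma,\alpha,I)$ with
$\alpha\in\{1,\dots,m-1\}$ and $I\in\cI$. The number $b$ of blocks satisfies
\begin{equation}
\label{eq:blocks}
c'_kd_k\leq\tfrac14\big((m-1)N\big)^k\leq b\leq(mn/k)^k\leq d_k
\end{equation}
for some $c'_k>0$. Define the cell $\bx(\beta,t)$ as follows. The variables named
by $\sigma$ take the named levels. The variables $\xi_I$ and $y_{I\cap A,t}$
equal $\alpha$, and $u=\alpha v^{I,t}$. All other variables are $0$.

Call a set of cells {\it exposed} if it is the zero set of a nonnegative
$k$-local function. Suppose $E$ is exposed by $f$, and $g$ is $k$-local and
nonnegative on $E$. Then $E\cap\{g=0\}$ is exposed, by $g+Cf$ with $C$ large.

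We claim that the set $E$ consisting of the zero cell ${\bf0}$ and all
$\bx(\beta,t)$ is exposed. First impose the following conditions.
\begin{itemize}
\item Variables outside the chosen groups are $0$.
\item Each address group, the group $\xi$ and the group $y$ has at most one
nonzero variable, and these $k+1$ groups have equally many.
\item All nonzero variables among $\xi,y,u$ have the same level.
\item $\xi_I$ and $y_{W,t}$ are both nonzero only if $W=I\cap A$.
\end{itemize}
They define an exposed set, since they can be expressed by forbidding values of
at most two variables and by squaring differences of counts. Write $\chi$ for the
indicator of a nonzero level and put
\[
p_z:=\sum_{I:\,|z\cap I|\text{ even}}\chi(\xi_I)\,,\qquad
q_z:=\sum_{(W,t):\,z\cap W\in\cF(W,t)}\chi(y_{W,t})\,.
\]
On our set $p_z,q_z\in\{0,1\}$. There the $2$-local function
\[
p_zq_z-2(p_z+q_z)\chi(u_z)+3\chi(u_z)
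\]
is nonnegative, and it vanishes exactly when $\chi(u_z)=p_zq_z$. Summing over $z$
proves the claim.

{\it Step 3: one cell from each block.} Choose any $\tau_\beta\in\{1,\dots,2^w\}$
for each block. Let $[\sigma]$ be the indicator that the $k-1$ variables named by
$\sigma$ take the named levels. Let $[u=\alpha]$ be the vector of the indicators
$[u_z=\alpha]$. For real numbers $\Lambda$ and $\gamma_\beta$ the function
\begin{align*}
g:={}&\sum_{\beta=(\sigma,\alpha,I)}[\sigma]\,\Big(\gamma_\beta[\xi_I=\alpha]
-2\Lambda^{|I|}\tau_\beta\,\ell_I\big([u=\alpha]\big)\Big)\\
&+\sum_{I,W,t}\Lambda^{|I|}t^2\,\chi(\xi_I)\chi(y_{W,t})
\end{align*}
is $k$-local, and $g({\bf0})=0$. By (\ref{eq:tri}), for
$\beta=(\sigma,\alpha,I)$ and $\Lambda\to\infty$,
\[
g(\bx(\beta,t))=\gamma_\beta+\Lambda^{|I|}(t^2-2\tau_\beta t)
+O(\Lambda^{|I|-1})\,,
\]
where the remainder does not involve the numbers $\gamma$. For large $\Lambda$
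the unique minimum in each block is at $t=\tau_\beta$. Choose $\gamma_\beta$ so
that this minimum is zero. It follows that
\[
E_\tau:=\{{\bf0}\}\cup\{\bx(\beta,\tau_\beta):\beta\text{ a block}\}
\]
is exposed, by a function $f_\tau$ say.

{\it Step 4: the risk.} Let $P_\tau$ give mass $1/(2l)$ to each
$\bx(\beta,\tau_\beta)$ and the remaining mass, which is at least $1/2$ by
(\ref{eq:blocks}), to ${\bf0}$. For a suitable $\kappa$ it is the limit as
$C\to\infty$ of the distributions in $\cP^k$ proportional to
$\exp(\kappa\sum_I\chi(\xi_I)-Cf_\tau)$. For a fixed estimator,
$\E D(P\|\hat P)$ is lower semicontinuous in $P$. Its supremum over $\cP^k$ is
therefore at least its value at any $P_\tau$.

Draw the $\tau_\beta$ independently and uniformly. The posterior mean of $P_\tau$
minimizes the average risk. Given the data, $\tau_\beta$ is known if the block
$\beta$ has been observed, and is still uniform otherwise. Each unobserved block
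thus contributes $\ln(2^w)/(2l)$ to the distance from $P_\tau$ to the posterior
mean, and the remaining cells contribute nothing. A block is unobserved with
probability $(1-1/(2l))^l\geq1/2$. Every estimator therefore has average risk at
least
\[
\frac{b\ln(2^w)}{4l}=\frac{b\ln N}{12\,l}\geq\frac{c'_kd_k\ln n}{24\,l}\,.
\]
\end{proof}

\section{CONCLUSION}

For models on a finite set, a penalty that does not grow with the sample size is
valid without asymptotics, without regularity and without assuming that the model
is true. The local Kraft inequality describes all leave-one-out penalties up to a
factor of six. The growth dimension supplies one of them, and it can be bounded
by counting marginal tables or monomials. For a fixed number of factors the
penalty is at most a constant times the number of table entries, even with hidden
variables. For $k$-factor models with fixed $k\geq2$, the smallest valid constant
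penalty exceeds both the number of parameters and the VC dimension by a factor of
order $\ln n$.

Some questions remain. The growth dimension is an upper bound and can be far too
large: for a log-linear model whose design has generic real entries, it equals
that of the saturated model. Theorem \ref{theo:kraft}(b) concerns the
leave-one-out inequality, and we do not claim a converse from the weaker
inequality (\ref{eq:oracle}). The constants have not been optimized. Finally, the
estimators of Theorem \ref{theo:risk} involve sums over all data sets of a given
size. It would be useful to know for which models an efficient procedure attains
the same risk.

\section*{REFERENCES}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Agrawal, R. (2020). Finite-sample concentration of the multinomial in
relative entropy. {\it IEEE Trans. Inform. Theory} 66.
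\item Akaike, H. (1973). Information theory and an extension of the maximum
likelihood principle. {\it Second International Symposium on Information Theory}.
\item Baraud, Y. and Birg\'e, L. (2018). Rho-estimators revisited: general theory
and applications. {\it Ann. Statist.} 46.
\item Barron, A. R. (1987). Are Bayes rules consistent in information? In
{\it Open Problems in Communication and Computation}. Springer.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density
estimation. {\it IEEE Trans. Inform. Theory} 37.
\item Bilodeau, B., Foster, D. J. and Roy, D. M. (2023). Minimax rates for
conditional density estimation via empirical entropy. {\it Ann. Statist.} 51.
\item Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds
for $k$-fold and progressive cross-validation. {\it Proc. COLT}.
\item Bruns, W. and Herzog, J. (1998). {\it Cohen-Macaulay Rings}, revised
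edition. Cambridge University Press.
\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern
asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning
rates of normal and Ising undirected graphical models. {\it Electron. J.
Statist.} 14.
\item Drton, M. (2009). Likelihood ratio tests and singularities. {\it Ann.
Statist.} 37.
\item Fogel, Y. and Feder, M. (2019). Universal learning of individual data.
{\it Proc. ISIT}.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss
bounds. {\it J. Comput. System Sci.} 64.
\item Gr\"unwald, P. D. and Mehta, N. A. (2019). A tight excess risk bound via a
unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. {\it Proc. ALT}.
\item Han, Y., Jiao, J. and Weissman, T. (2015). Minimax estimation of discrete
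distributions under $\ell_1$ loss. {\it IEEE Trans. Inform. Theory} 61.
\item Hazan, E. and Kale, S. (2014). Beyond the regret minimization barrier:
optimal algorithms for stochastic strongly-convex optimization. {\it J. Mach.
Learn. Res.} 15.
\item Herrmann, D. J. L. and Janzing, D. (2003). Selection criterion for
log-linear models using statistical learning theory. arXiv preprint.
\item Lindstr\"om, B. (1965). On a combinatorial problem in number theory.
{\it Canad. Math. Bull.} 8.
\item Macaulay, F. S. (1927). Some properties of enumeration in the theory of
modular systems. {\it Proc. London Math. Soc.} 26.
\item Moran, S. and Rashtchian, C. (2016). Shattered sets and the Hilbert
function. {\it Proc. MFCS}.
\item Mourtada, J. (2025). Estimation of discrete distributions in relative
entropy, and the deviations of the missing mass. arXiv:2504.21787.
\item Mourtada, J. and Ga\"iffas, S. (2022). An improper estimator with optimal
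excess risk in misspecified density estimation and logistic regression.
{\it J. Mach. Learn. Res.} 23.
\item Rissanen, J. (1996). Fisher information and stochastic complexity.
{\it IEEE Trans. Inform. Theory} 42.
\item Shtarkov, Y. M. (1987). Universal sequential coding of single messages.
{\it Problems Inform. Transmission} 23.
\item Stone, M. (1977). An asymptotic equivalence of choice of model by
cross-validation and Akaike's criterion. {\it J. Roy. Statist. Soc. B} 39.
\item Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of
relative frequencies of events to their probabilities. {\it Theory Probab.
Appl.} 16.
\item Watanabe, S. (2009). {\it Algebraic Geometry and Statistical Learning
Theory}. Cambridge University Press.
\item Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of
minimum information complexity density estimation. {\it Ann. Statist.} 34.
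\end{list}
\end{small}

\end{document}
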